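# Reassembling Causal Biases: Which Combinations Can Occur?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disparity measured between groups depends on the covariates one adjusts for. Confounding, selection and measurement biases are differences between such measurements. This paper asks which values they can take together, over all $2^k$ subsets of $k$ covariates. We give three answers. First, for pretreatment covariates, any causal graph imposes only its familiar equalities: the remaining biases can be prescribed independently near zero. Second, in the linear model with given coefficients of determination, a family of adjusted coefficients is attainable exactly when its total variation along nested adjustment sets is below an explicit threshold, apart from the boundary case. Third, for a binary outcome, the same variation determines the logarithm of the required overlap, up to an explicit factor and an additive constant independent of $k$. We also show that the largest number of Simpson reversals with margin $\delta$ under overlap $\eta$ is $\log(1/\eta)/\log\frac{1+2\delta}{1-2\delta}+O_\delta(1)$. The binary results cover intersectional groups and interaction terms.

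## 1 Introduction

An audit of an automated decision system rarely produces a single number. The disparity between groups is computed without adjustment, then after adjusting for education, then for education and postal code, and so on. The results may differ in size and in sign. To interpret them, the auditor needs to know how the errors of these measurements are related.

Following Binkytė et al. (2023), we take discrimination to be the causal quantity of interest and bias to be the error made in measuring it. Those authors give formulas for confounding, selection, measurement and interaction bias in small graphs. They ask when each bias vanishes, when it is largest, and how concurrent biases combine. In their experiments, confounders with little individual influence can jointly cancel the observed disparity.

Earlier work mostly compares two adjustment sets. Pearl and Paz (2014) characterize when a graph forces two pretreatment sets to give equal values. Sensitivity analysis bounds the difference between a smaller and a larger set (Ding and VanderWeele, 2016; Cinelli and Hazlett, 2020; Chernozhukov et al., 2022). For longer sequences, Pearl (2014) and Dai and Wang (2025) show that Simpson's paradox can recur arbitrarily often. Tosh et al. (2022) limit how many predictors can have large effects. Brockschmidt et al. (2026) treat the biases of all adjustment sets as a cooperative game and compute its Shapley values. To our knowledge, the games that can arise have not been characterized.

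Our contribution is to describe the possible values of all these biases simultaneously. We do so under a given graph (Theorem 4.2), under an overlap constraint (Theorem 5.2), and under linear $R^2$ constraints (Theorem 5.4). In each case the necessary condition follows quickly from known results. The new part is the converse, which constructs a model for an arbitrary prescribed family of biases. Theorem 6.2 then determines, up to an additive constant, how often a conclusion can be reversed.

## 2 Preliminaries and known results

The sensitive variable is $A$, the outcome is $Y$, and the covariates are $Z_1,\dots,Z_k$. For $S\subseteq[k]=\{1,\dots,k\}$, write $Z_S=(Z_i)_{i\in S}$. Logarithms are natural.

### 2.1 Adjusted Disparity

In the *binary model*, $Y\in\{0,1\}$, the variable $A$ takes $K\ge2$ values, and each covariate has finitely many levels. The *table* consists of
$$p_a=\mathbb P(A=a),\qquad m_a=\mathbb P(Y=1\mid A=a),$$
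which we take to lie in $(0,1)$. Let $\pi_a(S)=\mathbb P(A=a\mid Z_S)$ and $M_a(S)=\mathbb P(Y=1\mid A=a,Z_S)$. The model has *overlap* $\eta>0$ if $\pi_a([k])\ge\eta$ almost surely for every $a$. The same bound then holds for every $\pi_a(S)$.

**Definition 2.1.** Fix a nonzero vector $c=(c_a)$. The *profile* of a model is the set function $D(S)=\sum_a c_a\mu_a(S)$, where
$$\mu_a(S)=\mathbb E[M_a(S)]=\mathbb E\left[\frac{Y\,\mathbf 1_{A=a}}{\pi_a(S)}\right].\tag{1}$$

Let $\mathbb E_a$ and $\mathbb E_a'$ denote expectation given $A=a$ and given $A\ne a$. The likelihood ratio of the two corresponding laws of $Z_S$ is
$$\Lambda_a(S)=\frac{p_a(1-\pi_a(S))}{(1-p_a)\pi_a(S)}\le\Gamma_a:=\frac{p_a}{(1-p_a)\eta}.$$
Along nested sets, $M_a$ and $\Lambda_a$ are martingales under $\mathbb E_a$. Splitting (1) according to whether $A=a$ gives
$$\mu_a(S)=p_am_a+(1-p_a)\nu_a(S),\qquad \nu_a(S)=\mathbb E'_a[M_a(S)]=\mathbb E_a[\Lambda_a(S)Y].\tag{2}$$
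Hence $D$ takes values in the interval of Manski (1990), whose center and length are
$$D^*=\sum_a c_a\Big(p_am_a+\frac{1-p_a}2\Big),\qquad L=\sum_a|c_a|(1-p_a).$$

The weights $w_a=|c_a|(1-p_a)/L$ sum to one. Put $C_0=\sum_aw_a\log\frac{p_a}{1-p_a}$. Then
$$|D(S')-D(S)|\le L\sum_aw_a|\nu_a(S')-\nu_a(S)|,\qquad \sum_aw_a\log\Gamma_a=\log\frac1\eta+C_0.\tag{3}$$

### 2.2 Variation

**Definition 2.2** (Aumann and Shapley, 1974). For a set function $f$, let
$$V_f(S)=\max\sum_{t=1}^n|f(S_t)-f(S_{t-1})|,$$
where the maximum is over chains $\emptyset=S_0\subseteq\dots\subseteq S_n=S$. The *variation* of $f$ is $\|f\|=V_f([k])$.

Extending a chain by one step shows that
$$|f(S')-f(S)|\le V_f(S')-V_f(S)\qquad(S\subseteq S').\tag{4}$$
By an *up-set* we mean a possibly empty family of nonempty subsets of $[k]$ that is closed under taking supersets. The following decomposition is standard.

**Lemma 2.3.** *If $f(\emptyset)=0$ and $\|f\|\le1$, then $f$ is a convex combination of functions $\pm\mathbf 1_{\mathcal U}$ with $\mathcal U$ an up-set.*

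*Proof.* By (4), the functions $f_\pm=(V_f\pm f)/2$ are nondecreasing. They vanish at $\emptyset$, their difference is $f$, and their maxima sum to $\|f\|$. Write $f_\pm=\int_0^\infty\mathbf 1_{\{f_\pm>t\}}\,dt$, and give any remaining weight to the empty up-set. ∎

### 2.3 Results Used in the Proofs

**Completeness of d-separation** (Meek, 1995). Fix a directed acyclic graph and finite state spaces with at least two states each. For almost all parameters, every conditional independence of the resulting Bayesian network is a d-separation.

**A martingale inequality** (Bañuelos and Osękowski, 2015, inequality (2.11) of the arXiv version). Let $X_0,\dots,X_n$ be a martingale in $[0,1]$ with constant $X_0=x>0$. Let $T=\sum_t\epsilon_t(X_t-X_{t-1})$, with fixed signs $\epsilon_t$. Then
$$\mathbb E\big[|T|(1-X_n)\big]\le x\log\frac{e}{2x}.\tag{5}$$

**Secret sharing.** The next lemma is the classical additive scheme (see Benaloh and Leichter, 1988).

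**Lemma 2.4.** *Let $W_T$, for $\emptyset\neq T\subseteq[k]$, be finite-valued variables jointly distributed with $(A,Y)$. There are finite-valued covariates such that, for every $S$, adjusting for $Z_S$ gives the same propensities and adjusted means as adjusting for $(W_T)_{T\subseteq S}$.*

*Proof.* Encode each $W_T$ in a finite cyclic group. Independently for each $T$, draw $(R_{T,i})_{i\in T}$ uniformly among the tuples with sum $W_T$. Set $Z_i=(R_{T,i})_{T\ni i}$.

The vector $Z_S$ determines $W_T$ whenever $T\subseteq S$. Any proper subfamily of $(R_{T,i})_{i\in T}$ is uniform, whatever the value of $W_T$. Therefore $Z_S$ is independent of $(A,Y)$ given $(W_T)_{T\subseteq S}$. ∎

## 3 Types of Bias

For two groups and $(c_0,c_1)=(-1,1)$, the value $D(S)$ is the adjusted statistical disparity. In this case $L=1$ and $C_0=(1-2p_1)\log\frac{p_1}{1-p_1}\le0$. Each bias of Binkytė et al. (2023) can be read from a profile. We illustrate this with their hiring example, where $A$ is political belief.

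**Confounding bias.** Omitting socio-economic status $Z$ gives the bias $D(\emptyset)-D(\{Z\})$.

**Selection bias.** Adjusting for the collider $W$, union activity, gives $D(\{W\})-D(\emptyset)$. As in their definition, we average over the strata of $W$.

**Measurement bias.** Replacing $Z$ by the postal code $T$ gives $D(\{T\})-D(\{Z\})$. In their graph this equals $D(\{T\})-D(\{T,Z\})$.

**Interaction bias.** Let $A$ range over the four combinations of belief and gender, with $c=(1,-1,-1,1)$. Then $D(\emptyset)$ is the interaction term, $D(S)$ is its adjusted version, and $L=3$.

The first three biases are thus increments of $D$ between nested sets. The variation $\|D\|$ is the largest total of absolute increments over all orders of adjustment. It also counts biases that cancel in the final result.

## 4 Concurrent Biases in a Given Graph

Let $\mathcal G$ be a causal directed acyclic graph, possibly with latent nodes. Assume that $Y$ is a descendant of $A$ and that no covariate is. The covariates may be confounders, proxies, instruments or pretreatment colliders. A model on $\mathcal G$ is a Bayesian network with finite state spaces in which every group has positive probability given the parents of $A$. In this section the table is not fixed. The bias of $S$ is
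$$b(S)=D(S)-\sum_ac_a\mathbb P(Y=1\mid do(a)).$$

Two rules always hold, by the back-door theorem (Pearl, 2009) and by (1):

* **(G1)** $b(S)=0$ if $Z_S$ satisfies the back-door criterion.
* **(G2)** $b(S)=b(S\setminus\{i\})$ if $i\in S$ and $Z_{S\setminus\{i\}}$ d-separates $Z_i$ from $A$.

**Definition 4.1.** Let $\mathcal R$ be the family of sets $S$ to which neither rule applies.

By induction on $|S|$, the values of $b$ on $\mathcal R$ determine all its other values.

**Theorem 4.2.** *There is $\varepsilon>0$, depending on $\mathcal G$ and $c$, such that every vector in $[-\varepsilon,\varepsilon]^{\mathcal R}$ equals $(b(S))_{S\in\mathcal R}$ in some model on $\mathcal G$. If $Y$ may be real-valued, the attainable bias functions are exactly those satisfying (G1) and (G2).*

*Proof.* The second claim follows from the first by rescaling $Y$. We may delete the proper descendants of $Y$.

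**Step 1: reduction to one group.** Let $\underline{\mathcal G}$ be $\mathcal G$ without the edges out of $A$. Both $A$ and $Y$ are sinks in this graph. For a network on $\underline{\mathcal G}$ with binary $A$ and $Y$, define
$$\tilde b(S)=\sum_s\mathbb P(Z_S=s)\,\mathbb P(Y=1\mid A=1,Z_S=s)-\mathbb P(Y=1).$$

Such a network yields a model on $\mathcal G$. Choose a group $a$ with $c_a\neq0$, read $A=1$ as that group, and split $A=0$ evenly among the others. Carry a copy of $A$ along one directed path to $Y$, as an extra coordinate of the nodes on that path. Let $Y$ follow its original mechanism in group $a$ and be a fair coin otherwise. The resulting bias is $c_a\tilde b$. It therefore suffices to treat $\tilde b$.

**Step 2: two generic properties.** Give three states to each node other than $A$ and $Y$. Let $X$ be the vector of parents of $A$, and put $\tau_x=\mathbb P(A=1\mid X=x)$. Let $\vartheta$ collect all other parameters, taken strictly positive. Define vectors indexed by $x$:
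$$\mathbf p_{S,s}(x)=\mathbb P(X=x\mid Z_S=s),\qquad \mathbf q_{S,s}(x)=\mathbb P(Y=1,X=x\mid Z_S=s).$$
They are rational functions of $\vartheta$ alone, and
$$\tilde b(S)=\sum_s\mathbb P(Z_S=s)\,\frac{\mathbf q_{S,s}\cdot\tau}{\mathbf p_{S,s}\cdot\tau}-\mathbb P(Y=1).\tag{6}$$
We claim that, for almost all $\vartheta$:

1. the vectors $\mathbf p_{S,s}$, over all $S\in\mathcal R$ and all $s$, are distinct;
2. for each $S\in\mathcal R$, some $\mathbf q_{S,s}$ is not proportional to $\mathbf p_{S,s}$.

By rationality, it is enough to rule out each excluded equality as an identity in $\vartheta$.

For property 1, suppose $\mathbf p_{S,s}\equiv\mathbf p_{T,t}$ with $(S,s)\ne(T,t)$. After exchanging the pairs if necessary, some $i\in S$ has $i\notin T$ or $t_i\ne s_i$. The node $Z_i$ is not a parent of $A$, since otherwise only the first vector would be concentrated on $Z_i=s_i$.

Choose a state $z$ of $Z_i$ different from $s_i$, and from $t_i$ if $i\in T$. Exchanging the labels $s_i$ and $z$ maps the parameter space onto itself and leaves $\mathbf p_{T,t}$ unchanged. Hence $\mathbf p_{S,s}\equiv\mathbf p_{S,s'}$, where $s'$ is $s$ with $s_i$ replaced by $z$. Further relabeling extends this identity to every pair of values of $Z_S$ differing only at $i$. Thus $A$ is independent of $Z_i$ given $Z_{S\setminus\{i\}}$ for all parameters. By completeness this is a d-separation in $\underline{\mathcal G}$. It is also one in $\mathcal G$, because the two graphs agree on the ancestors of $A$ and $Z_S$. This contradicts $S\in\mathcal R$.

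For property 2, identical proportionality for every $s$ would make $Y$ independent of $A$ given $Z_S$ for all parameters. Then $Z_S$ would d-separate them in $\underline{\mathcal G}$. This is the back-door criterion, again a contradiction.

**Step 3: linear independence.** Fix $\vartheta$ with both properties. Suppose that $\sum_{S\in\mathcal R}\gamma_S\tilde b(S)=0$ for all $\tau$ with coordinates in $(0,1)$. By (6), this is an identity of rational functions of $\tau$.

Fix $S\in\mathcal R$ and take $s$ as in property 2. Distinct probability vectors define distinct hyperplanes. Hence the hyperplane $\mathbf p_{S,s}\cdot\tau=0$ contains a point where $\mathbf q_{S,s}\cdot\tau$ and all the other denominators are nonzero. Exactly one fraction is unbounded near that point, so $\gamma_S=0$. Consequently there are networks $\mathbb P^1,\dots,\mathbb P^n$ whose bias vectors $\tilde b^1,\dots,\tilde b^n$ span $\mathbb R^{\mathcal R}$.

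**Step 4: adding models.** Run these networks independently on the nodes other than $A$ and $Y$, so that each such node is an $n$-tuple. For $\sum_j|\omega_j|\le1/2$, set
$$\mathbb P(A=1\mid X)=\prod_j\mathbb P^j(A=1\mid X^j),$$
$$\mathbb P(Y=1\mid \mathrm{pa}(Y))=\frac12+\sum_j\omega_j\,\mathbb P^j(Y=1\mid\mathrm{pa}(Y)^j).$$
This is a network on $\underline{\mathcal G}$. Given $A=1$ and $Z_S=s$, the copies remain independent, and copy $j$ has law $\mathbb P^j(\,\cdot\mid A=1,Z_S=s^j)$. Therefore $\tilde b=\sum_j\omega_j\tilde b^j$. These vectors cover a neighborhood of zero. ∎

Every pattern of signs and every ordering of the biases on $\mathcal R$ therefore occurs. For example, with two independent confounders, the biases from omitting the first, the second, or both are three free parameters. Theorem 4.2 extends the completeness result of Pearl and Paz (2014) from pairs of sets to all sets at once.

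## 5 Concurrent Biases of Limited Strength

We now leave the graph unrestricted, so covariates may also be descendants of $A$ and $Y$. We limit the strength of their association instead.

### 5.1 Binary Model Case

**Definition 5.1.** Fix the table and $c$. For a set function $D$ with $D(\emptyset)=\sum_ac_am_a$, let $\kappa(D)$ be the infimum of $\log(1/\eta)$ over models with this table, profile $D$ and overlap $\eta$. The *normalized profile* is $u=2(D-D^*)/L$.

**Theorem 5.2.** *Let $0<\rho<1$. There is a constant $C$, depending only on the table, $c$ and $\rho$, such that for every $k$ and every such $D$ with $\max_S|u(S)|\le\rho$,*
$$\|u\|-C_0-2\ \le\ \kappa(D)\ \le\ \|\operatorname{artanh}u\|+C\ \le\ \frac{\|u\|}{1-\rho^2}+C.\tag{7}$$
*The first inequality holds without the restriction on $u$.*

For two groups with $p_a=m_a=1/2$ and all disparities in $[-0.1,0.1]$, the factor $1/(1-\rho^2)$ is below $1.042$.

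*Proof.* The last inequality follows from the derivative of $\operatorname{artanh}$.

**Step 1: the lower bound.** Fix a group $a$ and a chain $(S_t)$. Under $\mathbb E_a$, the martingale $X_t=\Lambda_a(S_t)/\Gamma_a$ lies in $[0,1]$ and starts at $x=1/\Gamma_a$. In (5), take $\epsilon_t$ to be the sign of $\nu_a(S_t)-\nu_a(S_{t-1})$. Since $\mathbb E_aT=0$, equation (2) gives
$$\sum_t|\nu_a(S_t)-\nu_a(S_{t-1})|=\Gamma_a\mathbb E_a[(Y-\tfrac12)T]\le\tfrac12\Gamma_a\mathbb E_a|T|.$$
We have $\mathbb E_aT^2\le\mathbb E_aX_n^2\le x$, so $\mathbb E_a[|T|X_n]\le x$. Adding (5) yields $2\|\nu_a\|\le\log\Gamma_a+2$. Now apply (3).

**Step 2: a family of noisy copies of $A$.** Identify the groups with $\mathbb Z_K$, and put $s_a=\operatorname{sign}(c_a)$. Choose $r\in(0,1/2]$ so small that every $m_a'=\frac12+e^{2r}(m_a-\frac12)$ lies in $[0,1]$.

Draw $A$ with law $(p_a)$. Independently, draw two independent Poisson processes $\Pi_+,\Pi_-$ of rate one on $[0,r]$. Give each point an independent uniform mark in $\mathbb Z_K$. Let $\xi=\pm1$ according to which process contains the leftmost point, and let $\xi=0$ if there are no points. Given these variables and $A=a$, let $Y=1$ with probability
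$$(1+s_a\xi)/2\quad\text{if }\xi\ne0,\qquad m_a'\quad\text{if }\xi=0.$$
This gives the required table.

For $x,y\in(0,r]$, the *window* consists of the points of $\Pi_+$ in $[0,x]$ and of $\Pi_-$ in $[0,y]$. Define
$$W(x,y)=A+\text{the sum of the marks in the window}\pmod K.$$

**Step 3: adjusting for one copy.** Let $F$ be the event that the window is nonempty. Put $h=\mathbb P(F)=1-e^{-x-y}$ and $g=\mathbb E[\xi\mid F]$. Off $F$ we have $W=A$. Given $F$, the variable $W$ is uniform and independent of $(A,Y)$.

Within group $a$, every stratum $W\neq a$ therefore has outcome mean $n_a=(1+s_ag)/2$. Since the group mean is $m_a$, the remaining stratum has mean $n_a+(m_a-n_a)/(1-h+h/K)$. The adjusted mean is thus
$$q_am_a+(1-q_a)\frac{1+s_ag}2,\qquad q_a=\frac{(1-h)p_a+h/K}{1-h+h/K}.\tag{8}$$

To compute $g$, suppose $x\ge y$ and condition on the complement of $F$. With probability $1-e^{-(x-y)}$, the process $\Pi_-$ has a point in $(y,x]$, and then $\xi=-1$. Otherwise $\xi$ is symmetric. Since $\mathbb E\xi=0$, we obtain $hg=e^{-x-y}(1-e^{-(x-y)})$. Together with the symmetric case, this gives
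$$g=\frac{x-y}{x+y}\cdot\frac{\chi(-|x-y|)}{\chi(x+y)},\qquad\chi(z)=\frac{e^z-1}{z},\quad\chi(0)=1.\tag{9}$$

Write $x=\varepsilon e^\theta$ and $y=\varepsilon e^{-\theta}$. Let $U(\varepsilon,\theta)$ be the normalized disparity after adjustment for $W(x,y)$. By (8) and (9), $U$ extends to $\varepsilon=0$ with $U(0,\theta)=\tanh\theta$. On each of the regions $\theta\ge0$ and $\theta\le0$, it is the restriction of a function analytic near $\varepsilon=0$. The two expressions agree at $\theta=0$.

Put $\ell=1+\operatorname{artanh}\rho$. It follows that there are $\varepsilon_0,B>0$ such that
$$\operatorname{artanh}U(\varepsilon,\theta)=\theta+\varepsilon R(\varepsilon,\theta)\quad\text{on }[0,\varepsilon_0]\times[-\ell,\ell],\tag{10}$$
where $|R|\le B$ and $R$ is $B$-Lipschitz in each variable. Decrease $\varepsilon_0$ so that $3B\varepsilon_0<1$ and $\varepsilon_0e^\ell\le r$. None of these constants depends on $k$ or $D$.

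**Step 4: choosing nested windows.** Let $\phi=\operatorname{artanh}u$. Define $\varepsilon_S\in(0,\varepsilon_0]$ by
$$\log(\varepsilon_0/\varepsilon_S)-3B(\varepsilon_0-\varepsilon_S)=V_\phi(S).\tag{11}$$
The left side decreases strictly from infinity to zero on this interval. So $\varepsilon_S$ is well defined and nonincreasing in $S$. By (10) and the intermediate value theorem, choose $\theta_S\in[-\ell,\ell]$ with $U(\varepsilon_S,\theta_S)=u(S)$.

Take $S\subseteq S'$, with parameters $(\varepsilon,\theta)$ and $(\varepsilon',\theta')$, and put $\sigma=\log(\varepsilon/\varepsilon')$. The bounds on $R$ give
$$|\varepsilon R(\varepsilon,\theta)-\varepsilon'R(\varepsilon',\theta')|\le2B(\varepsilon-\varepsilon')+B\varepsilon'|\theta-\theta'|.$$
Using (4), (10), (11), and then $\varepsilon'\sigma\le\varepsilon-\varepsilon'$, we find
$$
\begin{aligned}
(1-B\varepsilon')|\theta-\theta'|&\le V_\phi(S')-V_\phi(S)+2B(\varepsilon-\varepsilon')\\
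&=\sigma-B(\varepsilon-\varepsilon')\le(1-B\varepsilon')\sigma.
\end{aligned}
$$
Thus $|\theta-\theta'|\le\sigma$, which says that $\varepsilon'e^{\pm\theta'}\le\varepsilon e^{\pm\theta}$. The window of $S'$ is contained in the window of $S$.

**Step 5: the covariates.** Apply Lemma 2.4 to $W_S=W(\varepsilon_Se^{\theta_S},\varepsilon_Se^{-\theta_S})$. For $T\subseteq S$, the differences $W_T-W_S$ depend only on marked points outside the window of $S$. They are therefore jointly independent of $(A,W_S)$. Hence $\pi_a(S)=\mathbb P(A=a\mid W_S)$ for nonempty $S$. By (1), adjusting for $Z_S$ gives exactly $D(S)$. The value at $\emptyset$ is fixed by the table.

For the window of $[k]$ we have $2\varepsilon_{[k]}\le x+y\le1$, so $h\ge\varepsilon_{[k]}$. Consequently
$$\pi_a([k])\ge p_ah/K\ge p_a\varepsilon_{[k]}/K.$$
By (11), $\log(1/\varepsilon_{[k]})\le\|\phi\|+1+\log(1/\varepsilon_0)$. This proves the upper bound. ∎

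The additive constants make (7) uninformative when the variation is small. The next result covers that range for a balanced table. The ratio of its two thresholds tends to one as $\eta\to1/2$.

**Proposition 5.3.** *Consider statistical disparity with $p_a=m_a=1/2$, and let $0<\eta<1/2$. A set function with $D(\emptyset)=0$ is attainable with overlap $\eta$*
$$\text{if}\quad\|D\|\le\frac{1-2\eta}{2(1-\eta)},\qquad\text{and only if}\quad\|D\|\le\frac{1-2\eta}{2\sqrt{\eta(1-\eta)}}.$$

*Proof.* Under $\mathbb E_a$, the variable $\Lambda_a([k])$ has mean one and lies between $\eta/(1-\eta)$ and its reciprocal. Its variance is therefore at most $(1-2\eta)^2/(\eta(1-\eta))$. In Step 1 above, use $\mathbb E_a|T|\le(\mathbb E_aT^2)^{1/2}$. This bounds $\|\nu_a\|$ by half the standard deviation of $\Lambda_a([k])$, and necessity follows from (3).

For sufficiency, let $b_0$ be the first threshold. By Lemma 2.3, $D=b_0\,\mathbb E[\epsilon_J\mathbf 1_{\mathcal U_J}]$ for a finite random label $J$, signs $\epsilon_j$ and up-sets $\mathcal U_j$. Draw $J$, a fair bit $A$, and $I\sim\mathrm{Bernoulli}(\eta)$ independently. Put $W=A+I \bmod 2$ and
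$$\mathbb P(Y=1\mid J,A,I)=\frac12+\frac{\epsilon_Jc_A(I-\eta)}{2(1-\eta)}.$$
Given $J=j$, the crude disparity is zero and the disparity adjusted for $W$ is $\epsilon_jb_0$. Apply Lemma 2.4 with $W_T=(J,W)$ when $T\in\mathcal U_J$, and $W_T=(J,*)$ otherwise. The profile is $D$, and every propensity is $\eta$, $1/2$ or $1-\eta$. ∎

### 5.2 Linear Model Case

Now let $A$ and $Y$ be real and let each $Z_i$ be a random vector, all centered and square-integrable. Let $\beta(S)$ be the coefficient of $A$ in the regression of $Y$ on $(A,Z_S)$.

Fix a nonsingular covariance matrix for $(A,Y)$. It determines the variance $\sigma_a^2$ of $A$, the slope $\beta_{ya}$, and the residual variance $\sigma_{y.a}^2$. Also fix $R_a^2,R_y^2\in(0,1)$. Here $R_a^2$ is the fraction of the variance of $A$ explained by all covariates, and $R_y^2$ is their partial $R^2$ for $Y$ given $A$. Put
$$\mathcal B=\frac{\sigma_{y.a}}{\sigma_a}\sqrt{\frac{R_y^2R_a^2}{1-R_a^2}}.$$
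This is the known bound on the single difference $|\beta([k])-\beta(\emptyset)|$ (Cinelli and Hazlett, 2020). The same number characterizes the whole profile.

**Theorem 5.4.** *Every linear profile satisfies $\|\beta\|\le\mathcal B$. Conversely, every set function with $\beta(\emptyset)=\beta_{ya}$ and $\|\beta\|<\mathcal B$ is the profile of a jointly Gaussian model with the given covariance of $(A,Y)$ and the given $R_a^2,R_y^2$.*

*Proof.* Use covariance as the inner product, with norm $|\cdot|$. We begin with the representer argument of Chernozhukov et al. (2022).

Let $H_i$ be spanned by the residuals of the coordinates of $Z_i$ on $A$. Let $P_S$ be the projection onto $H_S=\sum_{i\in S}H_i$. Let $\alpha$ be the residual of $A$ on all covariates, divided by its variance. It is the unique vector in $\mathbb RA\oplus H_{[k]}$ that is orthogonal to all covariates and satisfies $\langle\alpha,A\rangle=1$.

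Write $\alpha=A/\sigma_a^2+f$ with $f\in H_{[k]}$, and put $g=P_{[k]}Y$. Then
$$|f|^2=\frac{R_a^2}{\sigma_a^2(1-R_a^2)},\qquad|g|^2=R_y^2\sigma_{y.a}^2.\tag{12}$$
Pairing $\alpha$ with the fitted value $\beta_{ya}A+P_Sg$ gives
$$\beta(S)=\beta_{ya}+\langle f,P_Sg\rangle.\tag{13}$$
Along a chain, the differences $Q_t=P_{S_t}-P_{S_{t-1}}$ are projections onto mutually orthogonal spaces. Thus $\sum_t|\langle Q_tf,Q_tg\rangle|\le|f||g|=\mathcal B$.

For the converse, let $\mathcal C$ be the set of all functions $S\mapsto\langle f,P_Sg\rangle$. Here the $H_i$ are arbitrary subspaces of an arbitrary finite-dimensional inner product space, and $|f|,|g|\le1$. This set is symmetric. It is also convex: take direct sums, and multiply the vectors by the square roots of the mixture weights.

We show that the closure of $\mathcal C$ contains $\mathbf 1_{\mathcal U}$ for every up-set $\mathcal U$. Take a unit vector $f=g$. For each $T\in\mathcal U$, choose vectors $(n_{T,i})_{i\in T}$ that sum to zero and whose proper subfamilies are linearly independent. Place the different families in mutually orthogonal spaces, all orthogonal to $f$. Let
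$$H_i=\operatorname{span}\{\varepsilon f+n_{T,i}:i\in T\in\mathcal U\}.$$
If $S\in\mathcal U$, then $f\in H_S$, so the value at $S$ is one. If $S\notin\mathcal U$, then $S$ contains no $T\in\mathcal U$. The vectors $n_{T,i}$ with $i\in S$ are then linearly independent. As $\varepsilon\to0$, $P_S$ converges to the projection onto their span, and the value tends to zero.

By Lemma 2.3, the closure of $\mathcal C$ contains the unit variation ball of the functions vanishing at $\emptyset$. A convex set in finite dimension contains the interior of its closure. Therefore $(\beta-\beta_{ya})/\mathcal B\in\mathcal C$.

In a representation of this function, first project $f$ and $g$ onto $H_{[k]}$. Then add two new orthogonal directions to $H_1$. Use one to increase $|f|$ to one and the other to increase $|g|$ to one. These operations do not change the function. Finally, rescale $f$ and $g$ to satisfy (12).

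Realize $H_{[k]}$ as a space of Gaussian variables independent of a Gaussian $A$ with variance $\sigma_a^2$. Let $Z_i$ have coordinates $v-\langle f,v\rangle A$, where $v$ runs over a basis of $H_i$. Let $Y$ be $\beta_{ya}A+g$ plus independent Gaussian noise of variance $(1-R_y^2)\sigma_{y.a}^2$. The vector $A/\sigma_a^2+f$ has the properties that characterize $\alpha$. Equations (12) and (13) now give the required $R^2$ values and profile. ∎

## 6 Bias Analysis

### 6.1 Binary Case

We now count how many large biases a sequence of adjustments can contain. The variation bound does not give the correct constant, because large swings need disproportionately poor overlap.

Fix $0<d<1$ and put
$$d_\pm=\frac{1\pm d}2,\qquad\lambda=\frac1{2d_-d_+},\qquad\gamma=\frac{d_-}{d_+}e^{\lambda d}.$$
The next proof uses the special-function method of Burkholder (1984).

**Lemma 6.1.** *Let $(M_t)$ be a martingale in $[0,1]$. Let $\epsilon_1,\dots,\epsilon_n\in\{-1,0,1\}$ be fixed, with $N$ of them nonzero. For a constant $C_d$ depending only on $d$,*
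$$\mathbb E\exp\Big(\lambda\sum_t\epsilon_t(M_t-M_{t-1})\Big)\le C_d\gamma^N.$$

*Proof.* Let $\psi(m)=\hat me^{-\lambda\hat m}$, where $\hat m=\min(m,1-m,1/\lambda)$. This function is concave, at most one, and symmetric about $1/2$. It is also bounded below by a positive multiple of $m(1-m)$. Put
$$\Psi(m)=e^{\lambda m}\psi(m)=\begin{cases}m,&m\le1/\lambda,\\ e^{\lambda m-1}/\lambda,&1/\lambda\le m\le1-1/\lambda,\\(1-m)e^{\lambda(2m-1)},&m\ge1-1/\lambda.\end{cases}$$
The last piece is concave, and its domain contains $d_+$. On the three pieces, the derivative of $\log(\Psi(m)/m)$ is respectively
$$0,\qquad\lambda-\frac1m,\qquad\frac1{d_-d_+}-\frac1{m(1-m)}.$$
Hence $\Psi(m)/m$ is nondecreasing on $(0,d_+]$, rises from $1$ to $\gamma>1$, and has zero derivative at $d_+$.

Let $\bar\Psi$ equal $\gamma m$ on $[0,d_+]$ and $\Psi$ on $[d_+,1]$. It is concave, and $\Psi\le\bar\Psi\le\gamma\Psi$. Writing $(\mathcal F_t)$ for the filtration, Jensen's inequality gives
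$$\mathbb E\big[e^{\lambda\epsilon_t(M_t-M_{t-1})}\psi(M_t)\mid\mathcal F_{t-1}\big]\le\gamma^{|\epsilon_t|}\psi(M_{t-1})\tag{14}$$
when $\epsilon_t=1$. The case $\epsilon_t=-1$ follows by symmetry, and the case $\epsilon_t=0$ by concavity of $\psi$.

Let $\mathcal E_t$ be the exponential of the sum up to time $t$, and let $N_t=\sum_{j\le t}|\epsilon_j|$. By (14), $\mathbb E[\mathcal E_t\psi(M_t)]\le\gamma^{N_t}$. The conditional variance of $M_t$ is at most $M_{t-1}(1-M_{t-1})$. Taylor's formula therefore gives
$$\mathbb E\big[e^{\lambda\epsilon_t(M_t-M_{t-1})}\mid\mathcal F_{t-1}\big]\le1+C_d'|\epsilon_t|\psi(M_{t-1}).$$
Multiplying by $\mathcal E_{t-1}$, taking expectations and summing, we get $\mathbb E\mathcal E_n\le1+C_d'\sum_{j=0}^{N-1}\gamma^j\le C_d\gamma^N$. ∎

**Theorem 6.2.** *Fix the table, $c$ and $d\in(0,1)$. Let $N(\eta)$ be the largest number of steps with $|D(S_t)-D(S_{t-1})|\ge dL$, over all $k$, all chains, and all models with overlap $\eta$. As $\eta\to0$,*
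$$N(\eta)=\frac{\log(1/\eta)}{\log\frac{1+d}{1-d}}+O(1).$$
*The lower bound is attained by one model simultaneously for every order of the covariates.*

*Proof.* Suppose a chain has $N$ such steps. For each group $a$, let $\epsilon_t=\pm1$ be the sign of the increment of $\nu_a$ on these steps, and let $\epsilon_t=0$ on the others. Apply Lemma 6.1 to $M_a(S_t)$ under $\mathbb E_a$. By (2), Jensen's inequality and $\Lambda_a\le\Gamma_a$,
$$\lambda\sum_{t:\epsilon_t\ne0}|\nu_a(S_t)-\nu_a(S_{t-1})|=\mathbb E_a'\log\mathcal E_n\le\log\mathbb E_a'\mathcal E_n\le\log(\Gamma_aC_d\gamma^N).$$
Average with weights $w_a$ and use (3). Since $\lambda d-\log\gamma=\log(d_+/d_-)$, we obtain
$$N\log\frac{1+d}{1-d}\le\log\frac1\eta+C_0+\log C_d.\tag{15}$$

For the lower bound, prescribe $u(S)=(-1)^{|S|}d$ for nonempty $S$. Every added covariate after the first changes $D$ by $dL$ in absolute value. Since $0<m_a<1$, we have $|u(\emptyset)|<1$, so Theorem 5.2 applies with a fixed $\rho$. Moreover,
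$$\|\operatorname{artanh}u\|=(k-1)\log\frac{1+d}{1-d}+O(1).$$
Take the largest $k$ for which that theorem gives overlap $\eta$. ∎

For these alternating profiles, (15) shows that $\kappa(D)=\|\operatorname{artanh}u\|+O(1)$. So the $\operatorname{artanh}$ in (7) cannot be dropped. Taking $d$ small shows that the coefficient of $\|u\|$ in the lower bound cannot be increased.

Call a step a *reversal with margin $\delta$* if the adjusted statistical disparity moves from at least $\delta$ to at most $-\delta$, or conversely.

**Corollary 6.3.** *For $0<\delta<1/2$, the largest number of such reversals in a chain, over all two-group models with overlap $\eta$, is*
$$\frac{\log(1/\eta)}{\log\frac{1+2\delta}{1-2\delta}}+O_\delta(1).$$

*Proof.* Use (15) with $d=2\delta$, $L=1$ and $C_0\le0$. For the lower bound, use the alternating profile with $p_a=m_a=1/2$, for which $D^*=0$. ∎

For example, each further reversal between $+0.1$ and $-0.1$ asymptotically divides the best possible overlap by $1.5$. The upper bound also applies to a data set of $n$ records, with $\eta=1/n$, provided each occupied stratum contains both groups.

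### 6.2 Linear Case

Theorem 5.4 tells us how much a collection of reported coefficients says about an omitted variable, and which Shapley attributions of bias are possible.

**Corollary 6.4.** *In the setting of Theorem 5.4:*

1. *Suppose $\beta(S)$ is known for all $S\subseteq[k-1]$, with variation $v<\mathcal B$. The closure of the set of possible values of $\beta([k])$ is the interval with center $\beta([k-1])$ and radius $\mathcal B-v$.*
2. *The closure of the set of possible Shapley vectors of $\beta-\beta_{ya}$ is $\{\varphi\in\mathbb R^k:\sum_i|\varphi_i|\le\mathcal B\}$.*

*Proof.* For the first claim, append $k$ to a chain of variation $v$ to obtain the bound. Conversely, the extension $\beta(S\cup\{k\})=\beta(S)+t$ has variation $v+|t|$.

For the second claim, Shapley values average the increments over all orders, so $\sum_i|\varphi_i|\le\|\beta\|$. Conversely, $S\mapsto\sum_{i\in S}\varphi_i$ has Shapley vector $\varphi$ and variation $\sum_i|\varphi_i|$. ∎

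Thus, when only the coefficients and the overall $R^2$ values are known, more stable reported coefficients leave more room for unmeasured bias.

## 7 Conclusion

We described which causal biases can occur together. For pretreatment covariates, a graph contributes two kinds of equality and no further local restriction. A limit on the strength of the covariates contributes a bound on variation. That bound characterizes linear profiles up to the boundary, and binary profiles up to the constants in (7). The number of large reversals is determined up to an additive constant.

The constructions use covariates with many levels or coordinates, so restricting those sizes may add constraints. We have not found $\kappa(D)$ exactly for every binary profile, and Theorem 4.2 does not cover descendants of the sensitive variable. Imposing a graph and an overlap bound at the same time also remains open.
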